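\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Supp}{Supp}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\Ebar}{\overline{\mathcal E}}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}

\begin{document}

\title{A note on the monomial form of an extended exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Malag\`o and Pistone proved that the closure of a lattice exponential family on a finite state space is a monomial model, whose exponents form a Hilbert basis. Their proof, like that of the related theorem of Rauh, Kahle and Ay, first classifies the limit densities by the faces of the marginal polytope. We give a short proof that needs no such classification and no theorem of convex geometry. A density with rational canonical parameters, divided by its maximum, has monomial parameters in the unit cube, and the result follows by compactness. The description of the exposed sets is then a consequence of the parameterization.
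\end{abstract}

\noindent\textbf{Keywords:} Algebraic Statistics, Extended Exponential Family, Hilbert Basis, Monomial Model.

\section{Background}\label{sec:background}

Let $\X$ be a finite set with a strictly positive measure $\mu$, and let $T_1,\dots,T_m$ be real functions on $\X$. They define the \emph{exponential family} $\E$ of the densities
\begin{equation}\label{eq:family}
  p_\theta(x)=\exp\Bigl(\sum_{i=1}^m\theta_iT_i(x)-\psi(\theta)\Bigr),\qquad \theta\in\R^m,
\end{equation}
see \cite{BN,Brown} for the general theory. The closure $\Ebar$ of $\E$ under pointwise convergence is the \emph{extended exponential family}. Our aim is a simpler proof of the monomial parameterization of $\Ebar$ due to Malag\`o and Pistone \cite[Th.~3]{MP}. The proof is in Section~\ref{sec:extended}. The present section fixes the notation and reviews the classical description of $\Ebar$.

For a non-negative function $f\ne0$ on $\X$, write
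\[
  [f]=\frac{f}{\sum_{x\in\X}f(x)\mu(x)}
\]
for the density proportional to $f$. The map $f\mapsto[f]$ is continuous. With $L=\Span_\R(1,T_1,\dots,T_m)$, we have $\E=\{[\e^v]:v\in L\}$.

\subsection{Monomial models}

Let $B$ be a matrix whose rows $b_1,\dots,b_l$ are non-negative functions on $\X$. With the convention $0^0=1$, put
\[
  \zeta^B(x)=\prod_{j=1}^l\zeta_j^{\,b_j(x)},\qquad \zeta\in[0,\infty)^l .
\]
This is continuous in $\zeta$. The \emph{$B$-model} is the set of the densities $[\zeta^B]$ for which $\zeta^B$ is not identically zero, cf.~\cite{GMS}. A product vanishes exactly when one of its factors does, so
\begin{equation}\label{eq:support}
  \Supp\zeta^B=\bigcap_{j\colon\zeta_j=0}S_j,\qquad\text{where } S_j=\{x\in\X:b_j(x)=0\}.
\end{equation}
An intersection over no indices is $\X$.

\subsection{Exposed sets, traces, limits}\label{sec:traces}

\begin{definition}
A non-empty set $S\subset\X$ is \emph{exposed} if $S=\{u=0\}$ for some non-negative $u\in L$. It is \emph{maximal} if it is maximal for inclusion among the exposed sets other than $\X$. The \emph{trace} of $\E$ on $S$ is the family of conditional densities $\E_S=\{[1_S\e^v]:v\in L\}$.
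\end{definition}

The elements of $L$ are the affine functions of $T=(T_1,\dots,T_m)$. Hence the exposed sets are, as in \cite{MP}, the inverse images under $T$ of the non-empty faces of the \emph{marginal polytope}, the convex hull of $T(\X)$.

It is classical that $\Ebar$ is the union of the traces on the exposed sets, see \cite[pp.~154--156]{BN}, and \cite{CM} for general state spaces. The two inclusions are Theorems~1 and~2 of \cite{MP}. The first is proved there with a theorem of the alternative. We do not use it in Section~\ref{sec:extended}, but we include a direct proof so that both characterizations of \cite{MP} are covered. The device of projecting the parameters is standard, cf.~\cite{CM}.

\begin{theorem}\label{th:limit}
Let $p_{\theta_n}\to q$ and $S=\Supp q$. Then $S$ is exposed and $q\in\E_S$. If $S=\X$ and $1,T_1,\dots,T_m$ are linearly independent, then $\theta_n$ converges to the parameter of $q$. If $S\ne\X$, then $\theta_n$ does not converge.
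\end{theorem}

\begin{proof}
Write $L=W\oplus U$, where $U$ consists of the elements of $L$ that vanish on $S$, and split $\log p_{\theta_n}=w_n-u_n$ accordingly. Restriction to $S$ is an injective linear map on the finite-dimensional space $W$, and $w_n\to\log q$ on $S$. Hence $w_n$ converges to some $w\in W$, and $q=1_S\e^w\in\E_S$. Outside $S$ we have $u_n=w_n-\log p_{\theta_n}\to+\infty$, so $u_n$ exposes $S$ for large $n$.

If $S=\X$, then $\log p_{\theta_n}\to\log q$, and the coordinates in any basis of $L$ converge. Finally, $\theta_n\to\theta$ implies $q=p_\theta$, which has full support.
\end{proof}

The converse is the usual Gibbs limit, as in \cite{MP,RKA}.

\begin{theorem}\label{th:gibbs}
If $S$ is exposed, then $\E_S\subset\Ebar$.
\end{theorem}

\begin{proof}
If $u$ exposes $S$ and $v\in L$, then $[\e^{v-tu}]\to[1_S\e^v]$ as $t\to+\infty$.
\end{proof}

\section{Extended families in monomial form}\label{sec:extended}

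Assume now that the $T_i$ are integer valued, and let $A$ be the matrix with rows $1,T_1,\dots,T_m$.\footnote{The model matrix is written $[T_j(x)]$ in \cite[Sec.~1.2]{MP} and $[T_j(x)\mu(x)]$ in \cite[Sec.~2]{MP}. In either case its rows are canonical statistics of the positive part of the $A$-model, and these rows are our $T_i$. We put no condition on $\mu$ beyond positivity.} Let
\[
  \B=\{b\in L\cap\Z^{\X}: b\ge0,\ b\ne0\}.
\]
The kernel of an integer matrix has a basis of integer vectors, so the condition $b\in L$ is the same as the condition $b\perp\ker_\Z A$ used in \cite{MP}.

The \emph{Hilbert basis} of $\B$ is the unique inclusion-minimal set that generates $\B$ by sums. It is finite, and we recall the standard argument, which rests on Dickson's lemma \cite{Dickson}. Let $H$ be the set of the elements of $\B$ that are minimal in the pointwise order. Any $b\in\B$ lies above some $h\in H$, and $b-h\in\B\cup\{0\}$. By induction on $\sum_xb(x)$, the set $H$ generates $\B$. No element of $H$ is a sum of two elements of $\B$, so every generating set contains $H$. If $H$ were infinite, we could take a sequence of distinct elements and extract, one coordinate at a time, a subsequence that is non-decreasing in all coordinates. This contradicts minimality.

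The search for a monomial model that covers the whole border started with Rapallo \cite{Rapallo}. The proof in \cite{MP} rests on Theorem~\ref{th:limit}: each limit is supported on an exposed set, each exposed set has an integer exposing function, and this function is expanded in the Hilbert basis. Rauh, Kahle and Ay \cite[Th.~27]{RKA} use positive cocircuit vectors as exponents and allow real statistics. Following \cite{GMS}, they first obtain implicit equations for $\Ebar$, show that the supports of their solutions are exposed, and determine which supports a monomial model attains \cite[Th.~4, Lemma~7, Prop.~25]{RKA}.

We use instead the compactness of a monomial image of a cube. Engstr\"om, Hersh and Sturmfels \cite[proof of Th.~1]{EHS} use this idea, together with the Weyl--Minkowski theorem, to parameterize sets defined by binomial inequalities; see also \cite[Th.~2.6]{Roth}. We add two observations. Dividing a density by its maximum brings its parameters into the cube and keeps the normalizing constant away from zero. Moreover, rational values of $\theta$ suffice, and for these the definition of the Hilbert basis replaces the Weyl--Minkowski theorem.

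\begin{theorem}[Malag\`o--Pistone]\label{th:main}
Let $B$ be the matrix whose rows $b_1,\dots,b_l$ are the Hilbert basis of $\B$.
\begin{enumerate}
\item\label{it:closure} The extended exponential family $\Ebar$ is equal to the $B$-model. Parameters in $[0,1]^l$ suffice.
\item\label{it:faces} The exposed sets are the non-empty intersections of the sets $S_j$. Each maximal exposed set is equal to some $S_j$, and the trace on it is obtained by taking $\zeta_j=0$ and all other parameters positive.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:closure}. If all $\zeta_j$ are positive, then $\log\zeta^B\in L$, so $[\zeta^B]\in\E$. By continuity, the $B$-model is contained in $\Ebar$.

For the converse, consider the compact set
\[
  K=\bigl\{\zeta\in[0,1]^l:\max_{x\in\X}\zeta^B(x)=1\bigr\}.
\]
The map $\zeta\mapsto[\zeta^B]$ is defined and continuous on $K$, so its image $C$ is a compact subset of the $B$-model. Let $\theta=k/N$, with $k\in\Z^m$ and $N$ a positive integer, and put $v=\sum_ik_iT_i$. The function $\max v-v$ belongs to $\B\cup\{0\}$, so it equals $\sum_jn_jb_j$ for some integers $n_j\ge0$. Taking $\zeta_j=\e^{-n_j/N}$, we get
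\[
  \zeta^B=\e^{(v-\max v)/N}.
\]
Thus $\zeta\in K$ and $p_\theta=[\zeta^B]\in C$. The $p_\theta$ with rational $\theta$ are dense in $\Ebar$ and $C$ is closed. Therefore $\Ebar\subset C$.

\medskip
\ref{it:faces}. A non-empty intersection of sets $S_j$ is exposed by the sum of the corresponding $b_j$. Conversely, let $S$ be exposed. Then $[1_S]\in\Ebar$ by Theorem~\ref{th:gibbs}, so $[1_S]=[\zeta^B]$ for some $\zeta$, and \eqref{eq:support} writes $S$ as an intersection of sets $S_j$. Each of these is exposed and differs from $\X$. If $S$ is maximal, there is at least one of them, and it must equal $S$.

For such a $j$, the parameters $\zeta_j=0$ and $\zeta_i=\e^{t_i}$, $i\ne j$, give
\[
  \zeta^B=1_S\exp\Bigl(\sum_{i\ne j}t_ib_i\Bigr).
\]
The rows of $B$ span $L$, because $1$ and all the $T_i-\min T_i$ lie in $\B\cup\{0\}$. As $b_j$ vanishes on $S$, the densities so obtained are exactly those of $\E_S$.
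\end{proof}

\begin{remark}
The same argument gives the parameterization of \cite[Th.~27]{RKA} for real statistics. Among the non-zero, non-negative elements of $L$, choose one function $b_j$ for each inclusion-minimal support. If $u\in L$ is non-negative and non-zero, its support contains that of some $b_j$. Subtracting the largest multiple of $b_j$ that leaves $u$ non-negative makes the support strictly smaller. By induction $u=\sum_jc_jb_j$ with real $c_j\ge0$; this is the familiar decomposition of \cite[Lemma~12]{RKA}. For any $v\in L$, apply it to $u=\max v-v$ and take $\zeta_j=\e^{-c_j}$. Then $\zeta\in K$ and $[\zeta^B]=[\e^v]$, and item~\ref{it:closure} follows as before.

In the lattice case with $\dim L>1$, item~\ref{it:faces} shows that these $b_j$ can be chosen in the Hilbert basis. The remaining rows of $B$ can therefore be dropped, as remarked in \cite{MP}.
\end{remark}

\section{Examples}

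\subsection{Truncated geometric family}

Let $\X=\{0,1,\dots,d\}$, $d\ge2$, and $T(x)=x$. The $A$-model $t_0t_1^x$ misses the point mass at $d$, which is the limit of $p_\theta$ as $\theta\to+\infty$.

An element $u$ of $\B$ is an affine function with integer slope $c$. It equals $u(0)+cx$ if $c\ge0$, and $u(d)+|c|(d-x)$ if $c<0$. The functions $1$, $x$, $d-x$ are pairwise incomparable, so they form the Hilbert basis, and
\[
  \zeta^B(x)=\zeta_1\,\zeta_2^{\,x}\,\zeta_3^{\,d-x}.
\]
The proof of Theorem~\ref{th:main} represents $p_\theta$ by $\zeta=(1,\e^\theta,1)$ for $\theta\le0$, and by $\zeta=(1,1,\e^{-\theta})$ for $\theta\ge0$. When $\theta\to-\infty$ or $\theta\to+\infty$, these parameters converge to $(1,0,1)$ or $(1,1,0)$, which give the point masses at $0$ and at $d$.

\subsection{3-cycle}

Let $\X=\{\pm1\}^3$, with canonical statistics $x_1,x_2,x_3,x_1x_2,x_2x_3,x_1x_3$. Let $\X_+$ and $\X_-$ be the sets where $x_1x_2x_3$ equals $1$ and $-1$. A function belongs to $L$ exactly when its sums over $\X_+$ and $\X_-$ agree. Every element of $\B$ is therefore positive at some $y\in\X_+$ and at some $z\in\X_-$. It follows that the Hilbert basis consists of the $16$ indicators $1_{\{y,z\}}$. By Theorem~\ref{th:main}, the extended family consists of the densities $[f]$, $f\ne0$, where
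\[
  f(y)=\prod_{z\in\X_-}\zeta_{yz}\quad(y\in\X_+),\qquad
  f(z)=\prod_{y\in\X_+}\zeta_{yz}\quad(z\in\X_-),\qquad 0\le\zeta_{yz}\le1 .
\]

Twelve of the pairs $\{y,z\}$ are edges of the cube. They are the cells of the two-way margins and give the usual monomial model of no three-way interaction. The other four pairs are antipodal. The uniform density on the complement of an antipodal pair belongs to $\Ebar$: set the parameter of that pair to $0$ and all the others to $1$. It does not belong to the usual model, because its support meets every edge, so that none of the twelve edge parameters can vanish.

\end{document}
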